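# ON THE GEOMETRY OF COVARIANCE SETS THAT ALLOW LOSSLESS MINIMAX DETECTION OF GAUSSIAN STOCHASTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract –** White Gaussian noise is tested against a Gaussian vector whose covariance matrix is only known to lie in a given set. Burnashev gave a condition under which the set can be replaced by one matrix without changing the miss exponent. His condition is sufficient, but not necessary. We give a necessary and sufficient condition for a set and all its subsets to be replaceable. The inverse matrices must cluster, in trace norm, around subexponentially many centres, and Burnashev's positivity inequality must hold at these centres up to a seminorm that is negligible on the noise. If all the matrices have the same Stein exponent, this is an exact criterion for replacing the set itself. For a signal with bounded covariance in noise we also give two-sided, dimension-free bounds on the loss for every set and every sample size.

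## 1. Introduction, Definitions and Main Results

An observation $y\in\mathbb R^n$ is used to decide between

$$\mathcal H_0:\ y=\xi\sim\mathcal N(0,I),\qquad \mathcal H_1:\ y\sim\mathcal N(0,V),\quad V\in\mathcal M_n,\tag{1}$$

where $\mathcal M_n$ is a nonempty set of positive definite matrices. An important special case is a signal $s$ added to independent noise:

$$\mathcal H_1:\ y=\xi+s,\quad s\sim\mathcal N(0,S),\quad S\in\mathcal S_n,\qquad\text{so that }\mathcal M_n=I+\mathcal S_n.\tag{2}$$

Write $P=\mathcal N(0,I)$ and $Q_V=\mathcal N(0,V)$, and let $p_V$ be the density of $Q_V$. Fix a false alarm probability $\alpha\in(0,1)$. With $\mathcal D$ denoting the region where $\mathcal H_0$ is accepted, the minimax miss probability is

$$\beta(\alpha,\mathcal M_n)=\inf_{P(\mathcal D)\ge1-\alpha}\ \sup_{V\in\mathcal M_n}Q_V(\mathcal D).\tag{3}$$

**Definition 1.** The sets $\mathcal M_n$ *can be replaced* by matrices $M_n\in\mathcal M_n$ if $\ln\beta(\alpha,\mathcal M_n)=\ln\beta(\alpha,\{M_n\})+o(n)$.

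Theorem 1 of Burnashev [1] states that the largest such set consists of the matrices $V$ with

$$I+V^{-1}-M_n^{-1}>0,\qquad f(M_n,V):=\mathbf E\,\frac{p_V}{p_{M_n}}(\xi)\le e^{o(n)}.\tag{4}$$

Condition (4) is sufficient. It is not necessary, even for two matrices (Example 1). Our aim is to find the condition that should take its place.

Below, $(x,y)$ and $|x|$ are the Euclidean inner product and norm. The trace, Frobenius and operator norms of a matrix are $\|A\|_1$, $\|A\|_2$ and $\|A\|$. Functions on $\mathbb R^n$ under $\mathbf E$ or $\operatorname{Var}$ are evaluated at $\xi\sim P$. All $o(n)$ terms are uniform over the matrices involved.

### 1.1. Kullback–Leibler distance

Put $D(V)=D(P\|Q_V)=\frac12(\ln\det V+\operatorname{tr}V^{-1}-n)$. For a symmetric matrix $A$ let $Z_A(y)=\frac12[\operatorname{tr}A-(y,Ay)]$, and let $X_V=Z_{V^{-1}-I}$. Then

$$p_V/p_I=e^{X_V-D(V)}.\tag{5}$$

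If the eigenvalues $a_k$ of $A$ exceed $-1$, then

$$\ln\mathbf Ee^{Z_A}=\frac12\sum_kg(a_k),\qquad g(x)=x-\ln(1+x).\tag{6}$$

Note that $g(x)\le\min\{x^2,|x|\}$ for $x\ge-1/2$.

For a known $V$, the best miss probability is about $e^{-D(V)}$. The next quantity measures how closely one detector can approach this for all $V$ at once.

**Definition 2.** The *loss* of a set $\mathcal M$ is

$$R(\alpha,\mathcal M)=\inf_{P(\mathcal D)\ge1-\alpha}\ \sup_{V\in\mathcal M}\,[\ln Q_V(\mathcal D)+D(V)].\tag{7}$$

### 1.2. Assumptions

For some $C_0<\infty$ and $p\in(1,2]$, all $n$ and all $V\in\mathcal M_n$, we assume:

**I.** $D(V)\le C_0n$.

**II.** $\sum_k|1/\lambda_k(V)-1|^p\le C_0n$, where $\lambda_k(V)$ are the eigenvalues of $V$.

Assumption II is that of [1]. The matrices need not commute, and their spectra need not be bounded away from $0$ or $\infty$.

We call the sets $\mathcal M_n$ *level* if $\sup_{\mathcal M_n}D-\inf_{\mathcal M_n}D=o(n)$. The first assumption of [1] asks that $D(V_n)/n$ converge for $V_n\in\mathcal M_n$. If this is required of every selection $V_n$, interlacing two selections shows that the sets are level. Our Assumption I does not impose this.

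### 1.3. Main results

For a seminorm $\nu$ on $\mathbb R^n$ and $\Delta=V^{-1}-W^{-1}$, define

$$f_\nu(W,V)=\mathbf E\Big[\frac{p_V}{p_W}\,e^{-\nu^2/2}\Big]=e^{D(W)-D(V)}\,\mathbf Ee^{Z_\Delta-\nu^2/2}.\tag{8}$$

Thus $f_0$ is the function $f$ in (4).

Let $\mathcal W_n$ be finite sets of positive definite matrices, called *centres*, and let $\nu_n$ be seminorms. The pair $(\mathcal W_n,\nu_n)$ is *admissible* if $\mathcal W_n$ satisfies Assumption II and

$$\ln\#\mathcal W_n=o(n),\qquad \mathbf E\nu_n^2=o(n).$$

**Theorem 1.** *In model (1), under Assumptions I and II, the following are equivalent.*

*(a) $R(\alpha,\mathcal M_n)=o(n)$.*

*(b) Every sequence of nonempty subsets $\mathcal M_n'\subseteq\mathcal M_n$ can be replaced by some $M_n'\in\mathcal M_n'$.*

*(c) There is an admissible pair such that every $V\in\mathcal M_n$ has a centre $W\in\mathcal W_n$ with*

$$\ln f_{\nu_n}(W,V)\le D(W)-D(V)+o(n).\tag{9}$$

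*(d) There is an admissible pair such that every $V\in\mathcal M_n$ has a centre $W\in\mathcal W_n$ with*

$$\|V^{-1}-W^{-1}\|_1=o(n),\tag{10}$$

$$\big(x,(I+V^{-1}-W^{-1})x\big)\ge-\nu_n^2(x)\quad\text{for all }x\in\mathbb R^n.\tag{11}$$

*If the sets are level and $M_n\in\mathcal M_n$, each condition is necessary and sufficient for $\mathcal M_n$ to be replaceable by $M_n$.*

In particular, none of these properties depends on $\alpha$.

*Remark 1.* The centres need not be optimized. Suppose (a) holds, and take any centres satisfying (10) and

$$\|W^{-1}\|\le L_n,\qquad L_n\ge1,\qquad L_n^2\ln(2\,\#\mathcal W_n)=o(n).\tag{12}$$

The proof gives seminorms with $\mathbf E\nu_n^2=o(n)$ for which (11) holds at these same centres.

**Corollary 1.** *Let Assumptions I and II hold and let $M_n\in\mathcal M_n$. The sets need not be level.*

*(i) If, for some admissible pair, every $V\in\mathcal M_n$ has a centre $W$ with $\ln f_{\nu_n}(W,V)\le D(W)-D(M_n)+o(n)$, then $\mathcal M_n$ can be replaced by $M_n$.*

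*(ii) If $\mathcal M_n$ can be replaced by $M_n$, then for any $0\le u_n=o(n)$ the sets $\{V\in\mathcal M_n:D(V)\le D(M_n)+u_n\}$ satisfy (d).*

The sufficiency of (4) is the case $\mathcal W_n=\{M_n\}$, $\nu_n=0$ of part (i). Part (ii) takes the place of the outer bound in [1].

The second theorem estimates the loss at a fixed $n$. For a finite set $T$ of symmetric matrices, let $w(T)=\mathbf E\max_{A\in T}\operatorname{tr}(AG)$ be its Gaussian width, where $G$ has independent $\mathcal N(0,1)$ entries. Call $T$ *$r$-separated* if its distinct elements are at Frobenius distance at least $r$. Define

$$\Gamma(\mathcal M)=\sup\big\{r^2:\ \{V^{-1}:V\in\mathcal M\}\text{ contains a finite $r$-separated }T\text{ with }w(T)\ge r^2\big\}.$$

Let $\underline D$ and $\overline D$ be the infimum and supremum of $D$ on $\mathcal M$, and put

$$\mathcal M(u)=\{V\in\mathcal M:D(V)\le\underline D+u\},\qquad \Psi(a)=\sup_{u>0}\,[a\,\Gamma(\mathcal M(u))-u].$$

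**Theorem 2.** *Consider model (2) with any $n$ and any set $\mathcal M=I+\mathcal S$ such that $\|S\|\le\Lambda$ on $\mathcal S$. Put $\ell=\ln(e+\Lambda)$. Then*

$$c\,\Gamma(\mathcal M)-C_\alpha\big(1+\overline D^{1/2}\big)\le R(\alpha,\mathcal M)\le C\ell\,\Gamma(\mathcal M)+C_\alpha\big(1+\overline D^{1/2}\big),\tag{13}$$

$$\Psi(c)-C_\alpha\big(1+\underline D^{1/2}\big)\le\ln\beta(\alpha,\mathcal M)+\underline D\le\Psi(C\ell)+C_\alpha\big(1+\underline D^{1/2}\big).\tag{14}$$

*Here $c,C>0$ are absolute constants and $C_\alpha$ depends only on $\alpha$.*

*Remark 2.* For sets that are not level, Theorem 1 is exact for properties (a) and (b). We do not obtain an exact criterion for replacing only the whole set. In model (2), with $\Lambda$ fixed and $D(M_n)=\underline D+o(n)$, (14) shows that $\Psi(c)=o(n)$ is necessary and $\Psi(C\ell)=o(n)$ is sufficient. These conditions differ in the constant.

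The closest earlier work is [1], from which we take the problem and the change of measure used in Section 3.1. Condition (4) extends the dominance condition of Zhang and Poor [3], and [2] extends it to unknown means. All three papers use a single centre. Property (a) is a uniform version of the optimality of Hoeffding's test on a finite alphabet [4]; see [5] for a related competitive criterion.

Two of our tools come from other subjects. Lemma 2 uses the interpolation of Nourdin, Peccati and Viens [6]. Related lower bounds are in [7] for Gaussian chaos and in [8] for Gaussian soft maxima. Lemma 3 uses the log-concave entropic coupling of Hua, Song and Tudose [9, Proposition 3.3].

Section 2 proves the auxiliary Theorem 3, which produces the seminorm. Section 3 proves Theorems 1 and 2. Section 4 specializes the criterion to model (2) and to stationary signals, and Section 5 gives examples.

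## 2. Auxiliary Theorem 3 with Proof

We use the following standard facts.

- *Gaussian Poincaré inequality* [10]: $\operatorname{Var}h\le\mathbf E|\nabla h|^2$.
- *Sudakov's inequality* [7], [10]: if $(G_i)_{i\le N}$ is centred Gaussian and $\mathbf E(G_i-G_j)^2\ge r^2$ for $i\ne j$, then $\mathbf E\max G_i\ge c_0r\sqrt{\ln N}$, where $c_0>0$ is absolute.
- *Brascamp–Lieb inequality* [11]: a probability measure with a log-concave density with respect to $P$ has covariance matrix at most $I$.
- *Borell's lemma* [12]: if a seminorm $\rho$ satisfies $P(\rho\le1)\ge3/4$, then $\mathbf E\rho^2$ is bounded by an absolute constant.

We also use the Gibbs formula for a positive probability vector $\pi$:

$$\ln\sum_i\pi_ie^{z_i}=\max_\mu\Big[\sum_i\mu_iz_i-\mathrm{KL}(\mu\|\pi)\Big].\tag{15}$$

The maximum is over probability vectors and is attained at the *Gibbs weights* $\mu_i\propto\pi_ie^{z_i}$.

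### 2.1. Mixtures

A *log-mixture* over $\mathcal M$ is a function $\Phi=\ln\sum_{i\le N}\pi_ie^{X_{V_i}}$ with $V_i\in\mathcal M$. Let $F(\mathcal M)$ be the supremum of $\mathbf E\Phi$ over all log-mixtures. Taking $N=1$ shows that $F\ge0$.

**Lemma 1.** *Every log-mixture over $\mathcal M$ satisfies*

$$R(\alpha,\mathcal M)\ge\mathbf E\Phi-\sqrt{\operatorname{Var}\Phi/(1-\alpha)}+\ln(1-\alpha).\tag{16}$$

*Under Assumption II, $\operatorname{Var}\Phi=O(n^{1+1/p})$ uniformly in $\Phi$. Hence $R(\alpha,\mathcal M_n)\ge F(\mathcal M_n)-o(n)$.*

*Proof.* By (5) and Jensen's inequality,

$$\sum_i\pi_ie^{D(V_i)}Q_{V_i}(\mathcal D)=\mathbf E[e^\Phi1_{\mathcal D}]\ge P(\mathcal D)\,e^{\mathbf E[\Phi\mid\mathcal D]}.$$

Also $|\mathbf E[\Phi\mid\mathcal D]-\mathbf E\Phi|\le\sqrt{\operatorname{Var}\Phi/P(\mathcal D)}$. This gives (16).

Put $K_i=V_i^{-1}$. Assumption II gives $\operatorname{tr}K_i=O(n)$ and $\|K_i\|\le k:=1+(C_0n)^{1/p}$. Let $\mu_i(y)$ be the Gibbs weights. Since $(K_i-I)^2\le kK_i+I$,

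$$|\nabla\Phi(y)|^2\le\sum_i\mu_i|(K_i-I)y|^2\le|y|^2+k\sum_i\mu_i\,(y,K_iy).$$

Now $(y,K_iy)=|y|^2-n+\operatorname{tr}K_i-2X_{V_i}(y)$. By (15), $\sum\mu_iX_{V_i}\ge\Phi\ge\sum\pi_iX_{V_i}$, so $\mathbf E\sum\mu_iX_{V_i}\ge0$. The Poincaré inequality therefore gives $\operatorname{Var}\Phi\le n+k\max_i\operatorname{tr}K_i$. $\square$

**Lemma 2.** *Let $A_1,\dots,A_N$ be symmetric and put $\Delta_{ij}=A_i-A_j$. Let $(G_i)$ be centred Gaussian with $d_{ij}^2=\mathbf E(G_i-G_j)^2$.*

*(i) If $d_{ij}^2\le\frac12\ln\det(I+\Delta_{ij}^2)$ for all $i,j$, then*
$$\mathbf E\ln\Big(\frac1N\sum_ie^{Z_{A_i}}\Big)\ge\mathbf E\max G_i-\frac32\ln N.$$

*(ii) If $\|\Delta_{ij}\|\le1$ and $d_{ij}=\|\Delta_{ij}\|_2$ for all $i,j$, then $\mathbf E\max Z_{A_i}\le\mathbf E\max G_i+2\ln N$.*

*Proof.* Take $(G_i)$ independent of $\xi$ and set

$$\varphi(t)=\mathbf E\ln\Big(\frac1N\sum_i\exp\big(\sqrt t\,Z_{A_i}+\sqrt{1-t}\,G_i\big)\Big).$$

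Let $\mu_i$ be the corresponding Gibbs weights. Gaussian integration by parts gives $\mathbf E[Z_Ah]=-\frac12\mathbf E(A\xi,\nabla h)$. Apply this with $h=\mu_i$, and integrate by parts in $(G_i)$ as well. For $0<t<1$ we get

$$\varphi'(t)=\frac12\mathbf E\sum_{i,j}(\mu_i\delta_{ij}-\mu_i\mu_j)\Big[\frac12(A_i\xi,A_j\xi)-\mathbf EG_iG_j\Big]=\frac14\mathbf E\sum_{i,j}\mu_i\mu_jY_{ij},$$

where $Y_{ij}=\frac12|\Delta_{ij}\xi|^2-d_{ij}^2$.

In case (i), $\mathbf Ee^{-Y_{ij}}=e^{d_{ij}^2}\det(I+\Delta_{ij}^2)^{-1/2}\le1$. Hence $\mathbf E\max(-Y_{ij})\le2\ln N$ and $\varphi'\ge-\frac12\ln N$.

For case (ii), note that a symmetric $A$ with $\|A\|\le1$ satisfies

$$\mathbf Ee^{|A\xi|^2/4}=\det(I-A^2/2)^{-1/2}\le e^{\|A\|_2^2/2}.\tag{17}$$

So $\mathbf Ee^{Y_{ij}/2}\le1$, which gives $\mathbf E\max Y_{ij}\le4\ln N$ and $\varphi'\le\ln N$.

In both cases, integrate over $t$ and use $\max z_i-\ln N\le\ln(N^{-1}\sum e^{z_i})\le\max z_i$. $\square$

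**Lemma 3.** *Let a random index $\iota\in\{1,\dots,N\}$ be jointly distributed with $\xi\sim P$. Let $\pi_i>0$ be its probabilities, $m_i=\mathbf E[\xi\mid\iota=i]$, and $\mathcal I$ the mutual information of $\iota$ and $\xi$. Then, for all symmetric $\Delta_1,\dots,\Delta_N$,*

$$\mathbf E\ln\sum_i\pi_ie^{Z_{\Delta_i}}\ge-\frac12\sum_i\pi_i(m_i,\Delta_im_i)-\mathcal I-\frac12\max_i\|\Delta_i\|_1.$$

*Proof.* For $\theta=(a_i,b_i)_{i\le N}$ with $a_i\in\mathbb R$ and $b_i\in\mathbb R^n$, put

$$J(\theta)=\mathbf E\ln\sum_i\pi_ie^{a_i+(b_i,\xi)}-\sum_i\pi_i\,[a_i+(b_i,m_i)].$$

Then $J(0)=0$. Inserting the conditional law of $\iota$ given $\xi$ into (15) shows that $J\ge-\mathcal I$. So for $\tau>0$ the function $J+\tau|\theta|^2/2$ has a minimizer $\theta$, at which

$$\nabla J=-\tau\theta,\qquad|\tau\theta|^2\le2\tau\mathcal I.$$

Let $\mu_i(y)\propto\pi_ie^{a_i+(b_i,y)}$ be the Gibbs weights at this minimizer. The components of $\nabla J$ are $\mathbf E\mu_i-\pi_i$ and $\mathbf E[\mu_i\xi]-\pi_im_i$. They tend to zero as $\tau\to0$. Moreover,

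$$\mathbf E\,\mathrm{KL}(\mu\|\pi)=(\theta,\nabla J)-J\le\mathcal I.$$

Each function $\mu_i$ is log-concave. Hence the probability measure $\mu_i\,dP/\mathbf E\mu_i$ has covariance $0\le\Sigma_i\le I$, and its mean $m_i'$ tends to $m_i$. By (15),

$$\mathbf E\ln\sum_i\pi_ie^{Z_{\Delta_i}}\ge\frac12\sum_i(\mathbf E\mu_i)\big[\operatorname{tr}\big(\Delta_i(I-\Sigma_i)\big)-(m_i',\Delta_im_i')\big]-\mathcal I.$$

The trace is at least $-\|\Delta_i\|_1$. Let $\tau\to0$. $\square$

### 2.2. Perturbations of small trace norm

**Theorem 3.** *Let $0<\varepsilon\le1$, and let $\mathcal A$ be a nonempty set of symmetric matrices with $\|\Delta\|_1\le\varepsilon n$ for all $\Delta\in\mathcal A$. Consider the following property of a seminorm $\nu$:*

$$(x,(I+\Delta)x)+\nu^2(x)\ge\sqrt\varepsilon\,|x|^2\quad\text{for all }x\in\mathbb R^n,\ \Delta\in\mathcal A.\tag{18}$$

*(i) If (18) holds, then $\ln\mathbf Ee^{Z_\Delta-\nu^2/2}\le\sqrt\varepsilon\,n$ for all $\Delta\in\mathcal A$.*

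*(ii) Suppose that $\mathbf E\ln\sum_i\pi_ie^{Z_{\Delta_i}}\le\varepsilon n$ for all finite lists $\Delta_i\in\mathcal A$ and all probability vectors $\pi$. Then (18) holds for a seminorm with $\mathbf E\nu^2\le C\sqrt\varepsilon\,n$, where $C$ is absolute.*

No bound on the operator norms $\|\Delta\|$ is assumed beyond the one implied by the trace norm.

### 2.3. Proof of Theorem 3

**Part (i).** Every finite convex function $\chi$ satisfies

$$\mathbf Ee^{-\chi}\le\exp\big(-\min_x[\chi(x)+|x|^2/2]\big).$$

Indeed, at the minimizer $x_*$ the vector $-x_*$ is a subgradient of $\chi$. Thus $\chi(y)\ge\chi(x_*)-(x_*,y-x_*)$, and integration gives the bound.

Write $\Delta=\Delta_+-B^2$, where $\Delta_+$ and $B^2$ are the positive and negative parts and $B\ge0$. Put $\tau=\sqrt\varepsilon$. For $z\in\mathbb R^n$ define the convex function

$$\chi_z(y)=\tfrac12(y,\Delta_+y)+\tfrac12\nu^2(y)-(Bz,y).$$

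By (18),

$$\chi_z(x)+\tfrac12|x|^2\ge\tfrac12(x,(\tau I+B^2)x)-(Bz,x)\ge-\tfrac12\big(z,B^2(\tau I+B^2)^{-1}z\big).$$

The average of $e^{(Bz,y)}$ over $z\sim P$ is $e^{|By|^2/2}$. Applying the bound above to $\chi_z$ and averaging over $z$, we obtain

$$\mathbf Ee^{Z_\Delta-\nu^2/2}\le e^{\operatorname{tr}\Delta/2}\det(I+B^2/\tau)^{1/2}\le e^{\varepsilon n/2+\varepsilon n/(2\tau)}\le e^{\sqrt\varepsilon\,n}.$$

**Part (ii).** Take a finite list of pairs $(x_i,\Delta_i)\in\mathbb R^n\times\mathcal A$ and put $\psi_i=-(x_i,(I+\Delta_i)x_i)$.

*Step 1: a bound along martingale couplings.* Suppose an index $\iota$ is coupled with $\xi'\sim P$ so that $\mathbf E[\xi'\mid\iota]=x_\iota$. We claim that

$$\mathbf E\psi_\iota\le7\sqrt\varepsilon\,n.\tag{19}$$

Let $s=\sqrt\varepsilon$, let $\zeta\sim P$ be independent of $(\iota,\xi')$, and set

$$U=\sqrt s\,x_\iota+\zeta,\qquad Y=\frac{\sqrt s\,\xi'+\zeta}{\sqrt{1+s}}.$$

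Then $Y\sim P$. Since $\mathbf E[Y\mid\iota,\zeta]=U/\sqrt{1+s}$, we also have $\mathbf E[Y\mid U]=U/\sqrt{1+s}$.

Draw $\xi$ from the conditional law of $Y$ given $U$, conditionally independently of $\iota$. Then $\xi\sim P$ and $\mathbf E[\xi\mid\iota]=\sqrt{s/(1+s)}\,x_\iota$. By data processing, the mutual information of $\iota$ and $\xi$ is at most that of $\iota$ and $U$, which is at most $s\,\mathbf E|x_\iota|^2/2$. Discard the indices of probability zero and apply Lemma 3:

$$\frac32\varepsilon n\ge\frac{s}{2(1+s)}\big(\mathbf E\psi_\iota+\mathbf E|x_\iota|^2\big)-\frac s2\mathbf E|x_\iota|^2=\frac{s}{2(1+s)}\big(\mathbf E\psi_\iota-s\,\mathbf E|x_\iota|^2\big).$$

Jensen's inequality gives $\mathbf E|x_\iota|^2\le n$, and (19) follows.

*Step 2: a convex majorant.* Assume now that the list contains a pair with $x_i=0$ and is invariant under $(x,\Delta)\mapsto(-x,\Delta)$. Let $N$ be its length. The measurable maps $\mu$ from $\mathbb R^n$ to probability vectors form a convex, weakly compact subset of $L^2(P)^N$. For $b\in(\mathbb R^n)^N$ put

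$$H(\mu,b)=\mathbf E\sum_i\mu_i(\xi)\,[\psi_i+(b_i,\xi-x_i)].$$

This is affine and continuous in each argument. By the minimax theorem [13], $\inf_b\max_\mu H=\max_\mu\inf_bH$.

The infimum on the right is $-\infty$ unless $\mathbf E[\mu_i(\xi)(\xi-x_i)]=0$ for all $i$. In that case $\mu$ defines a coupling as in Step 1, and (19) bounds $H$. Hence, for some $b$, the convex function

$$\phi(y)=\max_i\,[\psi_i+(b_i,y-x_i)]$$

satisfies $\mathbf E\phi\le a:=8\sqrt\varepsilon\,n$ and $\phi(x_i)\ge\psi_i$. Replace $\phi(y)$ by $[\phi(y)+\phi(-y)]/2$. Both properties persist, and now $\phi\ge\phi(0)\ge0$.

Let the lists increase to a dense subset of $\mathbb R^n\times\mathcal A$. A convex function at a point is at most its Lebesgue average over the unit ball around that point. So the nonnegative convex functions with $\mathbf E\phi\le a$ are locally uniformly bounded, and a subsequence converges locally uniformly. By Fatou's lemma and continuity, the limit is an even convex function $\phi\ge0$ with

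$$\mathbf E\phi\le a,\qquad-(x,(I+\Delta)x)\le\phi(x)\quad\text{for all }x\in\mathbb R^n,\ \Delta\in\mathcal A.$$

*Step 3: the seminorm.* The set $\{\phi\le4a\}$ is convex and symmetric, and its $P$-measure is at least $3/4$. Its Minkowski functional $\rho$ is therefore a seminorm, and $\mathbf E\rho^2\le C$ by Borell's lemma. If $t>\rho(x)$, then $\phi(x/t)\le4a$, so $-(x,(I+\Delta)x)\le4at^2$. Thus $\nu(x)=(4a\rho^2(x)+\sqrt\varepsilon|x|^2)^{1/2}$ has the required properties. $\square$

## 3. Proofs of Theorem 1 and Theorem 2

We prove (d)$\Rightarrow$(c)$\Rightarrow$(a)$\Rightarrow$(b) in Section 3.1, and (b)$\Rightarrow$(d) in Section 3.2.

### 3.1. Inner bound

Let $(\mathcal W_n,\nu_n)$ be admissible. For $W\in\mathcal W_n$ and $0<t\le1/2$, formula (6) and Assumption II give $\ln\mathbf Ee^{tX_W}\le C_0t^pn/2$. Hence

$$P(X_W>\eta n)\le e^{-n(t\eta-C_0t^p/2)}.$$

For each $\eta>0$, a small enough $t$ makes this exponentially small. By the union bound and Markov's inequality, the region

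$$\mathcal D_n=\Big\{\max_{W\in\mathcal W_n}X_W\le\eta n,\ \ \nu_n^2\le\eta n\Big\}$$

has $P(\mathcal D_n)\to1$. This remains true if $\eta=\eta_n\to0$ slowly enough. By (5), for every $V$ and every centre $W$,

$$Q_V(\mathcal D_n)=\mathbf E\Big[\frac{p_V}{p_W}e^{X_W-D(W)}1_{\mathcal D_n}\Big]\le e^{-D(W)+3\eta_nn/2}f_{\nu_n}(W,V).\tag{20}$$

Applying (20) and Lemma 1 to one-point sets gives, for any $V_n\in\mathcal M_n$,

$$\ln\beta(\alpha,\{V_n\})=-D(V_n)+o(n).\tag{21}$$

*(d)$\Rightarrow$(c).* Choose positive $\varepsilon_n\to0$ so that the norms in (10) are at most $\varepsilon_nn$. Replace $\nu_n^2(x)$ by $\nu_n^2(x)+\sqrt{\varepsilon_n}|x|^2$. The pair stays admissible, and Theorem 3(i) with (8) gives (9).

*(c)$\Rightarrow$(a).* Inequalities (9) and (20) give $R\le o(n)$. Lemma 1 gives $R\ge-o(n)$.

*(a)$\Rightarrow$(b).* Choose $M_n'\in\mathcal M_n'$ with $D(M_n')\le\inf_{\mathcal M_n'}D+1$. Then

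$$\ln\beta(\alpha,\{M_n'\})\le\ln\beta(\alpha,\mathcal M_n')\le R(\alpha,\mathcal M_n)-D(M_n')+1.$$

By (21), the two ends differ by $o(n)$.

### 3.2. Outer bound

Assume (b).

*Step 1: $F(\mathcal M_n)=o(n)$.* Fix $\eta>0$. Split $\mathcal M_n$ into at most $C_0/\eta+1$ layers, on each of which $D$ varies by at most $\eta n$. Let $\mathcal M_n'$ be a nonempty layer with the largest $F$. By (b) and (21), $R(\alpha,\mathcal M_n')\le\eta n+o(n)$. Lemma 1 then gives $F(\mathcal M_n')\le\eta n+o(n)$.

Any log-mixture $\Phi$ over $\mathcal M_n$ is at most $\max_j\Phi_j$, where $\Phi_j$ is obtained by conditioning $\pi$ on layer $j$. The variance bound of Lemma 1 yields

$$\mathbf E\Phi\le\max_j\mathbf E\Phi_j+\Big(\sum_j\operatorname{Var}\Phi_j\Big)^{1/2}\le\eta n+o(n).$$

Since $\eta$ is arbitrary, the claim follows.

*Step 2: the centres.* Fix $\varepsilon>0$. Let $V_1,\dots,V_N\in\mathcal M_n$ have inverses at mutual trace-norm distance at least $\varepsilon n$. Each difference $\Delta=V_i^{-1}-V_j^{-1}$, $i\ne j$, has Schatten $p$-norm at most $2(C_0n)^{1/p}$. If exactly $m$ of its eigenvalues exceed $\varepsilon/2$ in modulus, Hölder's inequality gives

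$$\varepsilon n/2\le2\,m^{1-1/p}(C_0n)^{1/p}.$$

So $m$ is at least a fixed fraction of $n$. Hence $\frac12\ln\det(I+\Delta^2)\ge b^2n$ for some $b=b(\varepsilon,p,C_0)>0$. Apply Lemma 2(i) with independent $G_i\sim\mathcal N(0,b^2n/2)$, and then Sudakov's inequality:

$$F(\mathcal M_n)\ge c_0b\sqrt{n\ln N}-\tfrac32\ln N.$$

Suppose that $N\ge e^{hn}$ were possible for some $h>0$ and infinitely many $n$. Decreasing $h$ and keeping only $\lceil e^{hn}\rceil$ matrices, we would get $\limsup F/n\ge c_0b\sqrt h-\frac32h>0$. This contradicts Step 1.

Thus, for each $\varepsilon$, maximal separated subsets have $e^{o(n)}$ elements. A diagonal argument gives $\varepsilon_n\to0$ and $N_n=e^{o(n)}$ matrices of $\mathcal M_n$ whose inverses form an $\varepsilon_nn$-net of $\{V^{-1}:V\in\mathcal M_n\}$ in trace norm.

Choose $L_n\ge2$ with $L_n\to\infty$ and $L_n^2\ln(2N_n)=o(n)$. In each inverse of the net, replace every eigenvalue $k$ by $\min\{k,L_n\}$. Assumption II is preserved, and the change in trace norm is at most $C_0n(L_n-1)^{1-p}=o(n)$. Call the resulting matrices $W^{-1}$. These centres satisfy (10) and (12).

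*Step 3: the seminorm.* This step uses only (10) and (12), so it also proves Remark 1. Put $N=\#\mathcal W_n$. By (6), $\ln\mathbf Ee^{\pm tX_W}\le t^2L_n^2n/2$ for $0<t\le1/(2L_n)$. For large $n$ we may take $t=L_n^{-1}\sqrt{\ln(2N)/n}$, and then

$$\mathbf E\max_W|X_W|\le\frac{\ln(2N)}t+\frac{tL_n^2n}2\le2L_n\sqrt{n\ln(2N)}=o(n).$$

Let $\mathcal A$ consist of the matrices $\Delta=V^{-1}-W^{-1}$, where $V\in\mathcal M_n$ and $W$ is its centre. Since $Z_\Delta=X_V-X_W$, every finite list in $\mathcal A$ satisfies

$$\mathbf E\ln\sum_i\pi_ie^{Z_{\Delta_i}}\le F(\mathcal M_n)+\mathbf E\max_W|X_W|=o(n).$$

Theorem 3(ii) now gives seminorms with $\mathbf E\nu_n^2=o(n)$ that satisfy (11). This proves (d).

For level sets, $R(\alpha,\mathcal M_n)=\ln\beta(\alpha,\mathcal M_n)+D(M_n)+o(n)$. With (21), this proves the last assertion of Theorem 1. $\square$

### 3.3. Proof of Corollary 1

Part (i) follows from (20) and (21).

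For part (ii), replaceability and (21) force $\inf_{\mathcal M_n}D\ge D(M_n)-o(n)$. The indicated subsets are therefore level. They contain $M_n$ and lie in $\mathcal M_n$, so they too can be replaced by $M_n$. Theorem 1 applies. $\square$

### 3.4. Proof of Theorem 2

Here $A=V^{-1}-I$ has its eigenvalues $a_k$ in $[-\theta,0]$, where $\theta=\Lambda/(1+\Lambda)$. So $D(V)=\frac12\sum g(a_k)\ge\frac14\|A\|_2^2$. Also, any two inverses differ by at most $\theta$ in operator norm.

Take $V_1,\dots,V_N\in\mathcal M$, and let $h$ be either a log-mixture of them or $\max_iX_{V_i}$. The Poincaré inequality and (17) give

$$\operatorname{Var}h\le\mathbf E\max_i|A_i\xi|^2\le4\ln\sum_i\mathbf Ee^{|A_i\xi|^2/4}\le4\ln N+8\overline D.\tag{22}$$

*Upper bound in (13).* Let $r^2>\Gamma(\mathcal M)$, and let $T=\{V_1^{-1},\dots,V_N^{-1}\}$ be a maximal $r$-separated set of inverses. Then $w(T)<r^2$, so Sudakov's inequality gives $\ln N\le r^2/c_0^2$. For $h=\max_iX_{V_i}$, Lemma 2(ii) gives $\mathbf Eh\le Cr^2$. By Chebyshev's inequality, the region

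$$\mathcal D=\{h\le\gamma\},\qquad\gamma=\mathbf Eh+\sqrt{\operatorname{Var}h/\alpha},$$

has $P(\mathcal D)\ge1-\alpha$.

For each $V\in\mathcal M$, some $\Delta=V^{-1}-V_i^{-1}$ has $\|\Delta\|_2\le r$. For $|x|\le\theta$,

$$g(x)\le x^2\sum_{k\ge2}\frac{\theta^{k-2}}k\le\Big(\frac12+\ln(1+\Lambda)\Big)x^2\le2\ell x^2.$$

Therefore $\ln Q_V(\mathcal D)+D(V)\le\gamma+\ln\mathbf Ee^{Z_\Delta}\le\gamma+\ell r^2$. Use (22) and $2\sqrt{\ln N/\alpha}\le\ln N+1/\alpha$, and let $r^2\downarrow\Gamma(\mathcal M)$. This gives

$$R(\alpha,\mathcal M)\le C\ell\,\Gamma(\mathcal M)+1/\alpha+\sqrt{8\overline D/\alpha}.\tag{23}$$

*Lower bound in (13).* Let $T$ be a finite $r$-separated set of inverses with $w(T)\ge r^2$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, Lemma 2(i) applies with $G_i=\frac12\operatorname{tr}(V_i^{-1}G)$. So the uniform log-mixture associated with any nonempty $T'\subseteq T$ satisfies

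$$\mathbf E\Phi\ge\tfrac12w(T')-\tfrac32\ln\#T'.$$

Put $\kappa=\min\{1/6,c_0^2/36\}$. If $\#T\le e^{\kappa r^2}$, take $T'=T$. Otherwise take any $\lceil e^{\kappa r^2}\rceil$ elements, for which $w(T')\ge c_0\sqrt\kappa\,r^2$. In both cases

$$w(T')\ge6\kappa r^2,\qquad\ln\#T'\le\kappa r^2+1,$$

and hence $\mathbf E\Phi\ge\kappa r^2-2$. By (16) and (22),

$$R\ge\kappa r^2-C_\alpha\big(1+r+\overline D^{1/2}\big)\ge\tfrac12\kappa r^2-C_\alpha'\big(1+\overline D^{1/2}\big).$$

Take the supremum over $r$.

*Lower bound in (14).* For every $u>0$, (13) gives

$$\ln\beta(\alpha,\mathcal M)+\underline D\ge R(\alpha,\mathcal M(u))-u\ge c\,\Gamma(\mathcal M(u))-2u-C_\alpha'\big(1+\underline D^{1/2}\big).$$

Here we used $C_\alpha\sqrt u\le u+C_\alpha^2/4$. The supremum over $u$ of the first two terms is $2\Psi(c/2)\ge\Psi(c/2)$.

*Upper bound in (14).* For $j\ge0$ put

$$u_j=2^j\big(1+\underline D^{1/2}\big),\qquad\alpha_j=\frac{\alpha}{(j+1)(j+2)}.$$

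Choose a region $\mathcal D_j$ that attains $R(\alpha_j,\mathcal M(u_j))$ to within $1$, and let $\mathcal D=\bigcap_j\mathcal D_j$. Then $P(\mathcal D)\ge1-\alpha$.

Given $V$, let $j$ be the least index with $V\in\mathcal M(u_j)$. Then $D(V)\ge\underline D+u_j/2-u_0$. Also $\underline D+u_j\le2^{j+1}u_0^2$. By (23),

$$\ln Q_V(\mathcal D)+\underline D\le\Big[C\ell\,\Gamma(\mathcal M(u_j))-\frac{u_j}4\Big]+u_0\Big[2+\frac1{\alpha_j}+4\sqrt{\frac{2^j}{\alpha_j}}-\frac{2^j}4\Big].$$

The first bracket is at most $\frac14\Psi(4C\ell)$. The second is bounded above, uniformly in $j$, by a constant depending only on $\alpha$. Renaming the constants completes the proof. $\square$

## 4. Model (2) and Stationary Stochastic Signals

### 4.1. Model (2)

In this model $0<V^{-1}\le I$, so Assumption II holds automatically. The seminorm can then be dropped from the criterion, with no bound on $\|S\|$.

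**Corollary 2.** *In model (2), under Assumption I, conditions (a)–(d) are equivalent to each of the following.*

*(e) For every $\varepsilon>0$, the set $\{(I+S)^{-1}:S\in\mathcal S_n\}$ can be covered by $e^{o(n)}$ Frobenius balls of radius $\varepsilon\sqrt n$.*

*(f) Condition (c) holds with $\nu_n=0$.*

*Level sets $\mathcal M_n$ can be replaced by $M_n\in\mathcal M_n$ if and only if they are covered by $e^{o(n)}$ of Burnashev's sets $\{V:f(W,V)\le e^{o(n)}\}$, with centres $W\ge I$ satisfying $D(W)=D(M_n)+o(n)$.*

*Proof.* Assume (d). If $V$ and $V'$ have the same centre, then $\|V^{-1}-V'^{-1}\|_2^2\le\|V^{-1}-V'^{-1}\|_1=o(n)$. This gives (e).

Assume (e), and recall that $\|A\|_1\le\sqrt n\|A\|_2$. A diagonal argument gives $\tau=\tau_n\to0$ and $e^{o(n)}$ matrices $V'\in\mathcal M_n$ whose inverses form a $\tau n$-net in trace norm. Take the centres $W=V'/(1-\tau)$. For each $V$ and its centre, $\Delta=V^{-1}-W^{-1}$ satisfies $I+\Delta\ge\tau I$ and $\|\Delta\|_1\le2\tau n$.

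For $\tau\le1/2$ and $x\ge\tau-1$ we have $g(x)\le2|x|\ln(1/\tau)$. For negative $x$ this follows from convexity, and for positive $x$ from $g(x)\le x$. By (6) and (8),

$$\ln f(W,V)\le D(W)-D(V)+2\tau n\ln(1/\tau).$$

This is (f), and (f) implies (c).

Finally, $D(W)=D(V')+O(\tau n)$, so for replaceable level sets these centres give the stated cover. The converse is Corollary 1(i). $\square$

### 4.2. Stationary stochastic signals

Let $\mathcal F_n$ be a class of even spectral densities $0\le h\le\Lambda$ on $[-\pi,\pi]$, with $\Lambda$ fixed. The signal covariance is the Toeplitz matrix $T_n(h)=(\hat h(j-k))_{j,k\le n}$, where $\hat h(l)$ are the Fourier coefficients of $h$. Define

$$\|h\|_{(n)}^2=\frac1n\|T_n(h)\|_2^2=\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)|\hat h(l)|^2.$$

**Corollary 3.** *The sets $\{I+T_n(h):h\in\mathcal F_n\}$ have loss $o(n)$ if and only if, for every $\varepsilon>0$, $\mathcal F_n$ can be covered by $e^{o(n)}$ balls of radius $\varepsilon$ in $\|\cdot\|_{(n)}$.*

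*Proof.* We have $V^{-1}-V'^{-1}=V^{-1}(V'-V)V'^{-1}$. So inversion changes Frobenius distances by a factor between $(1+\Lambda)^{-2}$ and $1$. Apply Corollary 2. $\square$

This requires neither the dominance condition of [3] nor the commutation assumption used for stationary signals in [1].

## 5. Examples

**Example 1 (condition (4) is not necessary).** For even $n$, let

$$M_n=\operatorname{diag}(2I_{n/2},3I_{n/2}),\qquad V_n=\operatorname{diag}(3I_{n/2},2I_{n/2}).$$

The set $\{M_n,V_n\}$ is level and satisfies (d), each matrix being its own centre. So it can be replaced by $M_n$. However, (6) and (8) give $f(M_n,V_n)=(36/35)^{n/4}$. Thus the outer bound in [1, Theorem 1] does not hold as stated.

**Example 2 (condition (11) gives a sharp threshold).** Fix $a>1$, $0<\kappa<a$ and $0\le q<1$, and let $e_1$ be the first coordinate vector. Let $\mathcal M_n$ consist of $M_n=I/a$ and all the matrices

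$$V=(aI-\kappa uu^T)^{-1},\qquad|u|=1,\quad(u,e_1)^2\ge q.$$

These sets are level and satisfy Assumptions I and II. The single centre $M_n$ satisfies (10) and (12). We claim that $\mathcal M_n$ can be replaced by $M_n$ exactly when

$$\kappa(1-q)\le1.$$

Suppose this inequality holds. We have $|(u,x)|\le|x_1|+\sqrt{1-q}\,|x|$, so for every $\tau>0$

$$\kappa(u,x)^2-|x|^2\le\tau|x|^2+\kappa(1+1/\tau)x_1^2=:\nu_n^2(x).$$

The choice $\tau=n^{-1/2}$ gives (11) with $\mathbf E\nu_n^2=O(\sqrt n)$.

Suppose instead that $\kappa(1-q)>1$. For nonzero $x\perp e_1$, take $u=\sqrt q\,e_1+\sqrt{1-q}\,x/|x|$. Then (11) at the centre $M_n$ forces $\nu_n^2(x)\ge(\kappa(1-q)-1)|x|^2$. Jensen's inequality in the first coordinate gives

$$\mathbf E\nu_n^2\ge(\kappa(1-q)-1)(n-1).$$

By Remark 1, replacement is impossible.

So in model (1) the clustering condition (10) alone does not suffice. On the other hand, when $1\le\kappa\le1/(1-q)$ the set is replaceable although $f(M_n,V)=\infty$ for every $V\ne M_n$ in it.

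**Example 3 (unknown frequency bands).** Let $\mathcal F_n$ consist of the densities $h(\omega)=\Lambda1_B(|\omega|)$, where $\Lambda>0$ and $B\subseteq[0,\pi]$ is a union of at most $k_n\ge1$ intervals. Then the loss is $o(n)$ if and only if $k_n=o(n)$. In the proof, $\|h\|$ denotes the norm of $L^2(d\omega/2\pi)$, which dominates $\|h\|_{(n)}$.

Suppose $k_n=o(n)$, and fix an integer $L\ge2$. Rounding the endpoints to a grid of $Lk_n$ equal cells moves $h$ by at most $\Lambda\sqrt{2/L}$. It leaves at most $(CL)^{2k_n}=e^{o(n)}$ densities, so Corollary 3 applies.

Otherwise, for every small enough $\delta>0$ we have $k_n\ge m:=\lfloor\delta n\rfloor$ for infinitely many $n$. Divide $[0,\pi]$ into $m$ equal cells. The Gilbert–Varshamov bound gives at least $e^{m/8}$ unions of cells, any two of which differ in at least $m/4$ cells. The difference $d$ of two such densities satisfies

$$\|d\|^2\ge\Lambda^2/4,\qquad\|d(\cdot+t)-d\|^2\le C\Lambda^2m|t|.$$

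For $|l|\ge n/2$, the average of $|e^{ilt}-1|^2$ over $0\le t\le4/n$ is at least $1$. Parseval's identity then gives $\sum_{|l|\ge n/2}|\hat d(l)|^2\le C'\Lambda^2\delta$. Hence $\|d\|_{(n)}^2\ge\Lambda^2/16$ for small $\delta$, and the covering condition of Corollary 3 fails.

## REFERENCES

1. M. V. Burnashev, "On minimax detection of Gaussian stochastic sequences and Gaussian stationary signals," *Probl. Inf. Transm.*, vol. 57, 2021; arXiv:2104.06355.
2. M. V. Burnashev, "On minimax detection of Gaussian stochastic sequences with imprecisely known means and covariance matrices," *Probl. Inf. Transm.*, vol. 58, no. 3, 2022; arXiv:2302.13254.
3. W. Zhang and H. V. Poor, "On minimax robust detection of stationary Gaussian signals in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, pp. 3915–3924, 2011.
4. W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, pp. 369–401, 1965.
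5. E. Levitan and N. Merhav, "A competitive Neyman–Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, 2002.
6. I. Nourdin, G. Peccati and F. G. Viens, "Comparison inequalities on Wiener space," arXiv:1306.2430.
7. M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
8. Y. Chu and M. Raginsky, "Upper and lower bounds on expected soft maxima of Gaussian processes," arXiv:2606.22611.
9. D. Hua, A. Song and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908.
10. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
11. H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.
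12. C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, pp. 239–252, 1974.
13. M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
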